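# A level method with polynomial memory for convex MINLP problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider bounded convex mixed-integer problems with $p$ integer variables in $[-R,R]$. The functions are given by a deterministic oracle that can be called only at points satisfying the integrality constraints. We count oracle calls and the bits kept between calls, and do not charge for other computation. With polynomial memory, the best bound known to us on the number of calls grows like $p^{O(p)}$. We give a deterministic method for the pure integer feasibility problem that keeps $(p+\log 2R)^{O(1)}$ bits and makes $(\log 4p)^{O(p)}\log 2R$ calls. The method stores short descriptions of coarse lattice grids and regenerates their cuts when it needs them. For mixed-integer problems with bounded subgradients, it yields a level method with polynomial memory whose number of oracle calls does not depend on the number of continuous variables.

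**Keywords** Mixed-integer programming · Level bundle method · Oracle complexity · Restricted memory

## 1 Introduction

This work deals with convex *mixed-integer nonlinear programming* (MINLP) problems

$$f_{\min}:=\min_{x\in X}f(x)\ \text{ s.t. }\ c(x)\le 0,\qquad X:=\{(z,u)\in\mathcal X:\ z\in\mathbb Z^p\},\tag{1}$$

where $u\in\mathbb R^d$, $n=p+d$, and $\mathcal X\subset[-R,R]^n$ is a known compact convex set. The functions $f,c:\mathbb R^n\to\mathbb R$ are convex and possibly nonsmooth. An oracle returns their values and one subgradient of each. As in the extended cutting-plane method [26], it is called only at points of $X$.

De Oliveira [8] extended level bundle methods [19] to problem (1), in order to save oracle calls. He points out in [8, §3] that continuous level methods have two further properties, which are left without guarantee in the mixed-integer case: (i) a bound on the length of each cycle, and (ii) restricted memory. Both can be obtained trivially by enumerating all $(2R+1)^p$ integer assignments. The question is how short the cycles can be when memory is restricted.

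With unrestricted memory, the centerpoint method [4] solves pure integer problems in $O(2^pp\log 2R)$ calls, and $\Omega(2^p\log R)$ calls are necessary; see [2,3]. That method keeps exponentially many cuts. Methods of Lenstra's type [20] can be run with integer queries and polynomial memory, but their bounds grow like $p^{O(p)}$; see [2, Theorem 5.7 and Remark 5.11] and the applications in [13,1]. Reis and Rothvoss [25] reduced the running time of integer programming to $(\log p)^{O(p)}$. Luo [21] recently reached $2^{O(p)}$, and reports concurrent work by Letwin, Reis and Rothvoss. The algorithms of [25,21] separate fractional points, and the one in [21] maintains vector spaces of exponential dimension. For continuous problems, the interplay between memory and oracle calls is studied in [27,22,6], and we adopt the same kind of memory model.

We show that polynomial memory and integer queries suffice to solve the pure integer feasibility problem in

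$$(\log 4p)^{O(p)}\log 2R$$

calls (Theorem 1). The dependence on $R$ is optimal, and the exponent in $p$ is within a factor $O(\log\log p)$ of the lower bound for unrestricted memory. For problem (1), the length of a cycle is this number times the usual bound for a continuous nonsmooth problem (Theorem 2). Thus (i) and (ii) hold together. These results concern a new method, and they assume that the oracle gives the same answer whenever a query is repeated.

The method has three ingredients. First, it uses an exponentially large bundle generated by a few lattice grids, and stores only a description of each grid. Recomputation is also used to save memory in [6], in a different construction. Second, when no grid is available, most of the volume of the model lies near a few lattice subspaces, and the method branches. There may be many more branches far from these subspaces, but log-concavity shows that they are cheap. Third, all this is done in a projection that acquires one thin direction at a time, which makes the tree size independent of $R$. Working in a projection and sharing a budget among branches are also features of [21], where the budget comes from polynomial interpolation. Our budget counts points of a fine lattice.

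Section 2 presents the algorithm for the integer variables and bounds its search tree. Section 3 shows how to run it with polynomial memory. Continuous variables and levels are added in Section 4, and Section 5 closes with some remarks.

## 2 General considerations and algorithm

Let $p,R\ge1$ be integers, $Z:=\mathbb Z^p\cap[-R,R]^p$ and $\ell:=p+\log 2R$. Logarithms are in base 2, and the constants in $O(\cdot)$ are absolute. Rational data are *short* if their encoding length is $\ell^{O(1)}$.

A method *uses $m$ bits* if it keeps only a string of $m$ bits between oracle calls. The next query, or the output, is a function of this string. The next string is a function of the current one and the oracle's answer. These functions may depend on the known problem data and are otherwise arbitrary. Every choice below is made by a fixed deterministic rule.

In Sections 2 and 3 we work with a *cut oracle*. Given $z\in Z$, it either accepts $z$ or returns a convex set $C_z$ with $z\notin C_z$. The answer depends only on $z$. Put

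$$T:=\{z'\in Z:\ z'\in C_z\text{ for every rejected }z\in Z\}.$$

Every point of $T$ is accepted. The task is to find an accepted point or to conclude that $T=\emptyset$. A separation oracle for a convex set is a special case. All procedures below stop as soon as a point is accepted.

The polytope $\operatorname{conv}(Z\cap C_z)$ is described by short integer inequalities [11, §6.2], and $z$ violates one of them. We replace the answer $C_z$ by such an inequality $\langle a,\cdot\rangle\le a_0$, called the *cut* at $z$. A list of cuts defines two polytopes:

$$\begin{aligned}P^-&:=\{z\in[-R,R]^p:\ \langle a,z\rangle\le a_0\text{ for all cuts}\},\\ P&:=\{z\in[-R-\tfrac12,R+\tfrac12]^p:\ \langle a,z\rangle\le a_0+\tfrac12\text{ for all cuts}\}.\end{aligned}\tag{2}$$

They have the same integer points and contain $T$. Moreover, $P$ contains the ball of radius $r$ around each point of $P^-$, for a fixed $r=2^{-\ell^{O(1)}}$.

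**Remark 1** A bundle of polynomial size may offer no good way to branch. Consider $\{z:\|z-\frac12\mathbf 1\|_1\le(p-1)/2\}$, which has no integer point, and let $R=\lfloor p^{1/3}\rfloor$. By Hoeffding's inequality, a valid inequality for this set removes at most a fraction $\exp(-(p-1)^2/(8pR^2))$ of $\{1-R,\dots,R\}^p$. For large $p$, polynomially many cuts therefore leave half of these points, however the cuts are selected or aggregated. Any $j$ independent linear forms take at least $\frac12(2R)^j=p^{\Omega(j)}$ joint values on the remaining points. □

### 2.1 Geometric tools

All dimensions below are at most $p$. A set $K\subset\mathbb R^k$ *covers* a full-rank lattice $\Gamma$ if $K+\Gamma=\mathbb R^k$. Every translate of $K$ then meets $\Gamma$. A *dual matrix* of $\Gamma$ is a $j\times k$ matrix, $j\ge1$, with linearly independent rows in the dual lattice $\Gamma^*$. An integer matrix is *primitive* if its rows extend to a basis of the integer lattice. We use the following results.

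- **(F1)** [25] There is $\kappa\ge1$ with $\kappa=O(\log^32p)$ such that a convex body $K$ covers $\Gamma$ whenever $\operatorname{vol}_j(VK)\ge\kappa^j$ for every dual matrix $V$.
- **(F2)** [14] There is a constant $C_1\ge1$ such that a convex body covers $\mathbb Z^k$ whenever every nonzero integer linear form varies by at least $C_1p^2$ on it.
- **(F3)** [18] There is a constant $C_0\ge1$ such that a log-concave probability density on $\mathbb R^j$ with covariance $\Sigma_0$ is bounded by $C_0^j(\det\Sigma_0)^{-1/2}$.
- **(F4)** [15] A convex body in $\mathbb R^k$ with centroid $0$ and identity covariance contains the unit ball and lies in the ball of radius $k+1$.
- **(F5)** [12] A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

If a convex body $B=-B$ covers $\Gamma$, it contains a fundamental domain. Hence, for every compact set $S$ and every translate $\Gamma'$ of $\Gamma$,

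$$|S\cap\Gamma'|\det\Gamma\le\operatorname{vol}(S+B),\qquad \operatorname{vol}S\le|(S+B)\cap\Gamma'|\det\Gamma.\tag{3}$$

For a positive definite $k\times k$ matrix $\Sigma$ and a $j\times k$ matrix $V$ of rank $j$, write

$$\|y\|_\Sigma^2:=y^\top\Sigma^{-1}y,\qquad E:=\{y:\|y\|_\Sigma\le1\},\qquad s(V):=\det(V\Sigma V^\top)^{1/(2j)}.$$

The ball of radius $\sqrt j$ in $\mathbb R^j$ has volume between $2^j$ and $5^j$, so

$$(2s(V))^j\le\operatorname{vol}_j(\sqrt j\,VE)\le(5s(V))^j.\tag{4}$$

We call $\Gamma$ *$s$-dense* (for $\Sigma$) if $s(V)\ge s$ for all its dual matrices. We call it *$s$-balanced* if, in addition, $\det\Gamma\ge\sqrt{\det\Sigma}/(2s)^k$.

**Lemma 1** *Let $\Gamma\subset\mathbb R^k$ be $s$-dense.*

*(a) The ellipsoid $(\kappa/s)\sqrt kE$ covers $\Gamma$.*

*(b) If $\Gamma$ is $s$-balanced, each translate of $t\sqrt kE$ contains at most $(10(ts+\kappa))^k$ points of $\Gamma$.*

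*(c) $\Gamma$ has an $s$-balanced sublattice of full rank.*

*Proof* Item (a) follows from (F1) and (4). By (a), (3) and (4), the number of points in (b) is at most $(5(t+\kappa/s))^k\sqrt{\det\Sigma}/\det\Gamma$, which proves (b).

For (c), let $\Delta$ denote determinants of lattices of any rank in the inner product $v^\top\Sigma v'/s^2$, with $\Delta(\{0\})=1$. Density means that all sublattices of $\Gamma^*$ have $\Delta\ge1$. Among the lattices containing $\Gamma^*$ with this property, let $\Gamma_1$ have the largest index. It exists because the index is at most $\Delta(\Gamma^*)$. It suffices to show $\Delta(\Gamma_1)\le2^k$, since $\Gamma_1^*\subset\Gamma$ is then $s$-balanced.

Suppose $\Delta(\Gamma_1)>2^k$. Let $U\subset\Gamma_1$ be a sublattice, possibly $\{0\}$, that minimizes $\Delta(U)/2^{\operatorname{rank}U}$. Then $\operatorname{rank}U<k$ and $U=\Gamma_1\cap\operatorname{span}U$. Extend a basis of $U$ to one of $\Gamma_1$, and halve one of the added vectors. This gives a lattice $\Gamma_2$ containing $\Gamma_1$ with index 2 and satisfying $\Gamma_2\cap\operatorname{span}U=U$.

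By maximality, $\Gamma_2$ has a sublattice $S'$ with $\Delta(S')<1$, and $S'$ cannot lie in $\operatorname{span}U$. The lattice $S:=S'\cap\Gamma_1$ has the same span as $S'$, and $\Delta(S)<2$. Submodularity of determinants [10] gives

$$\Delta(S+U)\le\frac{\Delta(S)\Delta(U)}{\Delta(S\cap U)}<2\Delta(U).$$

Since $S+U$ has larger rank than $U$, this contradicts the choice of $U$. □

Let $K\subset\mathbb R^k$ be a convex body with centroid $\bar y$ and covariance $\Sigma_0$. We call $(\hat y,\Sigma)$ a *stability pair* for $K$ if $\Sigma\preceq\Sigma_0\preceq2\Sigma$ and $\|\hat y-\bar y\|_{\Sigma_0}\le\frac12$. For $\xi$ uniform on $K$ and any $j\times k$ matrix $V$ of rank $j$, we then have

$$\hat y+\tfrac12E\subset K\subset\hat y+4pE,\qquad \Pr[V\xi\in V\hat y+4\sqrt j\,VE]\ge\tfrac34.\tag{5}$$

The inclusions follow from (F4). The last estimate is Markov's inequality, because $\mathbb E\|V(\xi-\hat y)\|^2_{V\Sigma V^\top}\le2(j+\frac14)$.

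Set $\sigma:=4C_0\kappa$. When $\mathbb Z^k$ is $\sigma$-dense, choose a $\sigma$-balanced sublattice $\Gamma$ and define the *grid*

$$G:=\Gamma\cap(\hat y+4\sqrt kE).\tag{6}$$

The grid depends only on the stability pair, however many facets $K$ has.

**Lemma 2** *If $\mathbb Z^k$ is $\sigma$-dense, then $\operatorname{vol}K\ge1$ and $|G|\le(50\sigma)^k$. Moreover, $G$ meets every convex body $K'\subset K$ with $\operatorname{vol}K'\ge\frac12\operatorname{vol}K$.*

*Proof* The bound on $|G|$ is Lemma 1(b). By (5), the set $K'':=K'\cap(\hat y+4\sqrt kE)$ has at least a quarter of the volume of $K$. Let $V$ be a dual matrix of $\Gamma$. The vector $V\xi$ is log-concave, with covariance at least $V\Sigma V^\top$. By (F3),

$$\tfrac14\le\Pr[V\xi\in VK'']\le(C_0/\sigma)^j\operatorname{vol}_j(VK'').$$

Thus $\operatorname{vol}_j(VK'')\ge\kappa^j$, and $K''$ covers $\Gamma$ by (F1). In particular, it contains a point of $G$ and has volume at least $\det\Gamma\ge1$. □

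### 2.2 The regenerated bundle and the algorithm

At each grid point we run the following procedure, which is essentially one level of Lenstra's method. Set $\omega:=2C_1p^3$.

**Lemma 3** *Let $H=\{z:Bz=h\}$, with $B$ primitive and $h$ integer. With $O(p\ell)$ oracle calls, starting from no cuts, one finds an accepted point or a list of cuts whose polytope $P$ satisfies one of the following:*

*(a) $P\cap H=\emptyset$;*

*(b) for some row $w$ such that $\binom Bw$ is primitive, $wz$ varies by at most $\omega$ on $P\cap H$.*

*Proof* If $H$ is a point, one call at most is needed. Otherwise, suppose that neither alternative holds for $Q:=P\cap H$. The rational polytope $Q$ is then full-dimensional in $H$. By (F2), every translate of $Q/(2p)$ within $H$ contains an integer point.

Let $g$ be the centroid of $Q$. Choose an integer point $z=(1-\frac1{2p})g+\frac1{2p}z'$ with $z'\in Q$, and add the cut at $z$. The point $z$ is the centroid of $(1-\frac1{2p})Q+\frac1{2p}z'$, a subset of $Q$ with at least half its volume. By (F5), the cut removes at least a fraction $1/(2e)$ of $Q$.

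The initial volume is at most $(\sqrt p(2R+1))^p$. While the procedure continues, $Q$ covers the lattice $H\cap\mathbb Z^p$ and so has volume at least 1. The bound follows. □

A node of the algorithm has an affine subspace $F=\{z:Az=b\}$ and a matrix $Y$ with $k$ rows, called the *exposed* directions. The matrix $\binom AY$ is primitive and $b$ is integer.

A *record* is a tuple $(A,b,Y,\hat y,\Sigma)$. It stands for all the cuts obtained by applying Lemma 3 separately to $\{Az=b,\ Yz=y\}$ for each $y$ in the grid (6). These cuts do not depend on any other record. The node's *bundle* consists of the cuts of a list $\mathcal G$ of records. It defines $P^-$ and $P$ by (2), and we put

$$K:=Y(P\cap F)\subset\mathbb R^k.$$

If $P^-\cap F\ne\emptyset$, then $K$ is full-dimensional. Given a stability pair for $K$, let

$$K_\pm:=\hat y+(1\pm\theta)(K-\hat y),\qquad\theta:=1/(4p).$$

For $k=0$, we take $K=K_\pm=G=\{0\}$ and regard $\mathbb Z^0$ as $\sigma$-dense.

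**Algorithm 1** (Search with a regenerated bundle)

**Step 0.** At the root, let $A$, $b$, $Y$ and $\mathcal G$ be empty.

**Step 1.** If $P^-\cap F=\emptyset$, return to the parent.

**Step 2.** Compute a stability pair $(\hat y,\Sigma)$ for $K$.

**Step 3.** (Exposure) Suppose that the previous pass at this node ended in Step 4, and that the grid added there has a point $y$ in the current set $K_-$. Then append to $Y$ the row $w$ given by Lemma 3 for $F\cap\{Yz=y\}$, and go to Step 1.

**Step 4.** (New grid) If $\mathbb Z^k$ is $\sigma$-dense, append $(A,b,Y,\hat y,\Sigma)$ to $\mathcal G$, generate its cuts once, and go to Step 1.

**Step 5.** (Branching) Choose a dual matrix $V$ of $\mathbb Z^k$ that minimizes $s(V)$ over all ranks $j$. Complete it to a unimodular matrix $\binom V{V'}$. For each $t\in VK\cap\mathbb Z^j$, run the algorithm from Step 1 on the child with subspace $F\cap\{VYz=t\}$, exposed directions $V'Y$, and the present list $\mathcal G$. Then return to the parent.

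When the root returns, the algorithm declares $T=\emptyset$. In Step 3 we have $y\in K$, so alternative (b) of Lemma 3 applies. In Step 5 the minimizer $V$ is primitive and $s(V)<\sigma$.

### 2.3 Convergence analysis

Fix the parameters

$$N:=\lceil8\kappa p^3\rceil,\qquad\tau:=1+65p^2\omega N,\qquad\alpha:=1/\log\tau,\qquad\beta:=160\sigma/\alpha.$$

Note that $\tau=(2p)^{O(1)}$ and $\beta=O(\log^42p)$. For a compact set $S\subset\mathbb R^k$, let $\Psi(S)$ be the largest number of points of $S$ in a translate of $N^{-1}\mathbb Z^k$. The *budget* of a node is

$$\Phi:=\Psi(K)\,\tau^{\dim F-k}.$$

It is used only in the analysis. It equals $\tau^p$ at the root, and it is at least 1 when $K\ne\emptyset$. It does not increase when cuts are added or when we pass to a child. The next lemma deals with exposure.

**Lemma 4** *In Step 3, $wz$ varies by at most $65p^2\omega$ on every fiber $P\cap F\cap\{Yz=y'\}$. Consequently, Step 3 does not increase $\Phi$.*

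*Proof* Let $\phi(y')$ be the variation of $wz$ on the fiber over $y'\in K$. The function $\phi$ is concave and nonnegative, and $\phi(y)\le\omega$. Since $y\in K_-$, (5) gives $y+\frac\theta2E\subset K$. It also gives $y-y'\in8pE$. Thus $y+(y-y')/(64p^2)\in K$, and concavity yields $\phi(y')\le(1+64p^2)\phi(y)$.

A translate of $N^{-1}\mathbb Z^{k+1}$ therefore has at most $\tau$ points of the new set $K$ above each point of the old one. So $\Psi$ grows by a factor of at most $\tau$, while $\dim F-k$ drops by one. □

We next compare $\Psi$ with volume. Suppose that $\mathbb Z^k$ is $(1/p)$-dense. By Lemma 1(a) and the choice of $N$, the ellipsoid $\frac\theta2E$ covers $N^{-1}\mathbb Z^k$. By (5), $K_-+\frac\theta2E\subset K$ and $K+\frac\theta2E\subset K_+$. Since $(\frac{1+\theta}{1-\theta})^p\le2$, (3) gives

$$\operatorname{vol}K_+\le2\operatorname{vol}K_-\le2N^{-k}\Psi(K).\tag{7}$$

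The following estimate is the core of the analysis. It allows a node to have far more than $\beta^j$ children, provided that most of them have small budgets.

**Lemma 5** *If $V$ has $j$ rows in Step 5, the budgets $\Phi_t$ of the children satisfy $\sum_t\Phi_t^\alpha\le\beta^j\Phi^\alpha$.*

*Proof* Let $K_t:=K\cap\{Vy=t\}$. Branching leaves $\dim F-k$ unchanged, so $\Phi_t/\Phi=\Psi(K_t)/\Psi(K)$. Put $s:=s(V)<\sigma$. By minimality of $V$, the lattice $\mathbb Z^k$ is $s$-dense for $\Sigma$, and $\mathbb Z^j$ is $s$-balanced for $V\Sigma V^\top$.

Suppose first that $s<1/p$. As $VK\subset V\hat y+4pVE$, Lemma 1(b) shows that there are at most $(50\kappa)^j\le\beta^j$ children. The result follows from $\Phi_t\le\Phi$.

Suppose now that $s\ge1/p$. Let $\xi_+$ be uniform on $K_+$, and define

$$B:=5\sqrt j\,VE,\qquad q(t):=\Pr[V\xi_+\in t+B]\quad(t\in\mathbb R^j).$$

The set $K_t+\frac\theta2E$ lies in $K_+$, and $V$ maps it into $t+B$. By (3) and (7),

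$$\Psi(K_t)\le N^kq(t)\operatorname{vol}K_+\le2q(t)\Psi(K).\tag{8}$$

The function $q$ is log-concave by Prékopa's theorem [24], and $q(V\hat y)\ge\frac34$ by (5). Therefore

$$q(t)^\alpha\le\tfrac43\,q\big((1-\alpha)V\hat y+\alpha t\big).$$

Summing over $t\in\mathbb Z^j$ and applying Lemma 1(b), we obtain

$$\sum_tq(t)^\alpha\le\tfrac43\,\mathbb E\left|\mathbb Z^j\cap\frac{V\xi_+-(1-\alpha)V\hat y+B}{\alpha}\right|\le\tfrac43\left(\frac{60\sigma}{\alpha}\right)^j.$$

Together with (8), this gives $\sum_t(\Phi_t/\Phi)^\alpha\le\frac83(60\sigma/\alpha)^j\le\beta^j$. □

**Lemma 6** *Algorithm 1 finds an accepted point or correctly declares $T=\emptyset$. It visits at most $(4\beta)^p$ nodes. Along each path from the root, it executes Step 3 at most $p$ times and Step 4 at most $O(p^2\log2p)$ times.*

*Proof* An exposure decreases $\dim F-k$, and a branching decreases $\dim F$. Each thus occurs at most $p$ times on a path.

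Consider two consecutive passes at a node that both end in Step 4, with sets $K$ and $K'\subset K$. Then $k\ge1$, and $K'_-$ misses the grid of $K$. Lemma 2 gives

$$\tfrac34\operatorname{vol}K'\le\operatorname{vol}K'_-<\tfrac12\operatorname{vol}K.$$

Whenever Step 4 is executed, Lemma 2 and (7) give $1\le\operatorname{vol}K\le2\Phi\le2\tau^p$. There are thus $O(p\log2p)$ consecutive executions, and $O(p^2\log2p)$ on a path.

We claim that the subtree of a node created with budget $\Phi$ and $\dim F=m$ has at most $(2\beta)^m\Phi^\alpha$ nodes. This is clear for a leaf, as $\Phi\ge1$. Otherwise, induction and Lemma 5 bound the number of nodes by

$$1+(2\beta)^{m-j}\beta^j\Phi^\alpha\le1+\tfrac12(2\beta)^m\Phi^\alpha\le(2\beta)^m\Phi^\alpha.$$

At the root, $m=p$ and $\Phi^\alpha=2^p$.

Finally, a node with $T\cap F\neq\emptyset$ is not closed in Step 1, and each point of $T\cap F$ belongs to the subspace of one of its children. As the tree is finite, the root returns only if $T=\emptyset$. □

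## 3 Keeping the memory restricted

It remains to carry out Algorithm 1 without storing its cuts. A *scan* regenerates the cuts of $\mathcal G$ in order, one grid point at a time, and discards them after use. By Lemmas 2, 3 and 6, a scan makes at most

$$M=(50\sigma)^p\,\ell^{O(1)}$$

oracle calls. Because the oracle is deterministic, every scan produces the same list. Because the records are independent of one another, scans are never nested. If the records are short, a scan uses $\ell^{O(1)}$ bits.

**Lemma 7** *Suppose that $A$, $b$, $Y$ and the records are short. Then each of Steps 1–4, and the search for the next child in Step 5, can be done deterministically with $M^{O(1)}$ scans and $\ell^{O(1)}$ bits. The encoding length of the stability pair is bounded by a fixed polynomial in $\ell$ and the encoding length of $(A,b,Y)$.*

*Proof* One scan solves the separation problem for $P$ or $P^-$. By the ellipsoid method [11, Theorem 6.4.9], a linear program over either polytope, with short additional data, takes $\ell^{O(1)}$ scans and bits. This handles Step 1, and also Step 3 with one linear program per grid point. Step 4 needs one scan.

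*Step 2.* Step 1 supplies a short point $z\in P^-\cap F$, and $K$ contains a ball of radius $2^{-\ell^{O(1)}}$ around $Yz$. Membership in $K$ is a linear program. Say that $(y'',\Sigma'')$ is *$\eta$-close* to $(y',\Sigma')$ if both matrices are positive definite and

$$\|y''-y'\|_{\Sigma'}\le\eta,\qquad e^{-\eta}\Sigma'\preceq\Sigma''\preceq e^\eta\Sigma'.$$

Given a membership oracle and inner and outer balls, the random-walk algorithms of [9,16] compute in oracle-polynomial time a pair that, with probability at least $3/4$, is $\frac1{20}$-close to $(\bar y,\Sigma_0)$. We call such an output *good*. The running time does not depend on the number of cuts, which gives the claim on encoding length.

We remove the randomness by a counting argument, as in [23]. For fixed $(A,b,Y)$, there are at most $2^{M\ell^{O(1)}}$ lists of at most $M$ short cuts with $P^-\cap F\ne\emptyset$. By Hoeffding's inequality and a union bound, some sequence of $M\ell^{O(1)}$ random seeds gives a majority of good outputs for every such list. The first such sequence depends only on $p,R,A,b,Y$. The method therefore needs to store only an index into it.

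By running through all pairs of indices, find an output $(y',\Sigma')$ to which a majority of the outputs are $\frac3{20}$-close. Every good output has this property. Conversely, the property implies that some good output is $\frac3{20}$-close to $(y',\Sigma')$. Hence $e^{-1/5}\Sigma_0\preceq\Sigma'\preceq e^{1/5}\Sigma_0$ and $\|y'-\bar y\|_{\Sigma_0}\le\frac12$. It follows that $(y',\frac45\Sigma')$ is a stability pair.

*Step 5.* Since $s(V)<\sigma$ and $\Sigma$ is short, the row lattice of $V$ has determinant $2^{\ell^{O(1)}}$. Choosing a reduced basis makes $V$ short. We enumerate the children by tiling, as in [7]. Take a short matrix $W$ with $\frac12\Sigma\preceq WW^\top\preceq\Sigma$, and consider the cells $W(i+[0,1]^k)$, $i\in\mathbb Z^k$. Each has volume at least $2^{-k/2}\sqrt{\det\Sigma}$, and any two of its points differ by a vector of $\sqrt kE$.

Let $K_0:=K\cap(\hat y+4\sqrt kE)$, and take a maximal family of disjoint sets $y+K_0$ with $y\in K$. These sets lie in $2K$, so by (5) there are at most $\frac432^k$ of them. By maximality, the corresponding sets $y+8\sqrt kE$ contain $K$ in their union. Comparing volumes with (4) shows that $2^{O(k)}$ cells meet $K$.

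These cells can be listed by fixing $i_1,i_2,\dots$ in turn and computing the range of the next index by linear programming. Every feasible prefix extends to a cell meeting $K$, so a sweep through the cells takes $2^{O(k)}$ linear programs. By Lemma 1(b), the image of a cell under $V$ contains at most

$$(20\sigma)^j(k/j)^{j/2}\le(20e\sigma)^p$$

integer points. Each can be tested for membership in $VK$. One sweep thus finds the lexicographically next point of $VK\cap\mathbb Z^j$. □

We must also check that encoding lengths do not accumulate along a path. The matrices $A$ and $\binom AY$ may be replaced by other bases of their row lattices. This changes $K$ by an affine unimodular map and leaves $\Phi$ unchanged.

**Lemma 8** *If suitable bases are chosen after each exposure and each branching, all node data and records are short.*

*Proof* Let $\delta_1$ and $\delta_2$ be the Euclidean determinants of the row lattices of $A$ and $\binom AY$. Both equal 1 at the root. After Step 1, the set $P\cap F$ contains a ball of $F$ of radius $r$.

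An exposure leaves $\delta_1$ unchanged. It multiplies $\delta_2$ by the distance from $w$ to the row space of $\binom AY$. Applying Lemma 4 to the fiber through the center of the ball bounds this distance by $65p^2\omega/r$.

A branching leaves $\delta_2$ unchanged and multiplies $\delta_1$ by some factor $\lambda$. The image of the ball under $VY$ has $\lambda r^j$ times the volume of the unit ball of $\mathbb R^j$. This image lies in $V\hat y+4pVE$, so $\lambda\le(4p\sigma/r)^j$.

Hence $\delta_1,\delta_2\le2^{\ell^{O(1)}}$ throughout. Both lattices have short reduced bases, and the basis of the first extends to a short basis of the second. The vector $b$ is short because $F$ meets the box in (2). Lemma 7 then shows that the stability pairs are short. □

**Theorem 1** *Let $p,R\ge1$, and let a deterministic cut oracle on $Z=\mathbb Z^p\cap[-R,R]^p$ be given. There is a deterministic method that uses $(p+\log2R)^{O(1)}$ bits, makes at most*

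$$(\log4p)^{O(p)}\log2R$$

*oracle calls, all at points of $Z$, and either finds an accepted point or correctly declares $T=\emptyset$.*

*Proof* The recursion in Algorithm 1 has depth at most $p$. By Lemmas 6–8, it uses $\ell^{O(1)}$ bits and makes

$$(4\beta)^pM^{O(1)}=(\log4p)^{O(p)}\ell^{O(1)}$$

calls. If $\log2R\le2^p$, then $\ell^{O(1)}=2^{O(p)}$ and the theorem follows.

If $\log2R>2^p$, we use the centerpoint method instead. For every nonempty finite $S\subset\mathbb Z^p$, there is an integer point of $\operatorname{conv}S$ such that each closed halfspace containing it contains at least $2^{-p}|S|$ points of $S$ [4]. Querying such a point for $S=P\cap\mathbb Z^p$ solves the problem in $O(2^pp\log2R)$ calls. In the present case this number is $O(\ell^3)$, so all the cuts can be stored. □

## 4 Continuous variables and level parameters

We return to problem (1). We assume that the first-order oracle is deterministic and that the following bounds are known:

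- $|f|\le\bar f$ on $X$;
- all returned subgradients have Euclidean norm at most $\Lambda$, with $\Lambda>0$;
- each fiber $X_z:=\mathcal X\cap(\{z\}\times\mathbb R^d)$ has diameter at most $D$, with $D\le2R\sqrt n$.

Given a tolerance $\delta>0$, put

$$\epsilon:=\delta/3,\qquad L:=\log\big(2nR(1+(\Lambda+\bar f)/\delta)\big).$$

For a level $f_{\rm lev}$, let $\mathbb X:=\{x\in\mathcal X:f(x)\le f_{\rm lev},\ c(x)\le0\}$. A point $x\in X$ is *acceptable* if $f(x)\le f_{\rm lev}+2\epsilon$ and $c(x)\le2\epsilon$.

We build a cut oracle from either of two classical continuous methods. The first is the level method with a fixed stability center and aggregation [17,5]. The second is the method of centers of gravity.

**Lemma 9** *Given $z\in Z$, one can find an acceptable point of $X_z$, or a convex set $C_z\not\ni z$ containing the projection of $\mathbb X$ on $\mathbb R^p$. All queries lie in $X_z$, and either of the following suffices:*

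*(a) $O(1+(\Lambda D/\delta)^2)$ calls and one stored affine function, of $O(nL)$ bits;*

*(b) $O(1+d\log(2+\Lambda D/\delta))$ calls and $O(n(d+1)L^2)$ bits.*

*Proof* If $X_z=\emptyset$, return the projection of $\mathcal X$. Whenever a query $x^i$ is not acceptable, let $g^i$ be the subgradient of a function that fails the test, and put

$$h_i(x):=2\epsilon+\langle g^i,x-x^i\rangle.$$

By convexity, $h_i\le0$ on $\mathbb X$.

(a) Fix $\hat x\in X_z$, and set $J:=\lfloor2(\Lambda D/\epsilon)^2\rfloor+1$ and $\check h_0:=0$. At iteration $i$, let $S_i:=\{x\in X_z:\check h_i(x)\le\epsilon\}$. If $S_i=\emptyset$, return the projection of $\{x\in\mathcal X:\check h_i(x)\le\epsilon\}$. Otherwise, query the point $x^i\in S_i$ nearest to $\hat x$, and put $\rho_i:=\|x^i-\hat x\|^2$.

Suppose that $x^i$ is not acceptable. A point $x\in S_i$ with $h_i(x)\le\epsilon$ satisfies $\|x-x^i\|\ge\epsilon/\Lambda$, and hence $\|x-\hat x\|^2\ge\rho_i+\epsilon^2/\Lambda^2$. Thus $\max\{\check h_i,h_i\}>\epsilon$ on the compact convex set

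$$\{x\in X_z:\ \|x-\hat x\|^2\le\rho_i+\epsilon^2/(2\Lambda^2)\}.$$

By the minimax theorem, some convex combination $\bar h$ of $\check h_i$ and $h_i$ exceeds $\epsilon$ on this set. Round its coefficients to multiples of $\epsilon/(4nRJ)$ so as to obtain $\check h_{i+1}$ with $\bar h\le\check h_{i+1}\le\bar h+\epsilon/J$ on $\mathcal X$. Each coefficient takes $O(L)$ bits.

If $S_{i+1}\ne\emptyset$, then $\rho_{i+1}>\rho_i+\epsilon^2/(2\Lambda^2)$. Since $\rho_i\le D^2$, there are at most $J$ calls. By induction, $\check h_i\le i\epsilon/J\le\epsilon$ on $\mathbb X$, so the returned set has the required property. The point $x^i$ is determined by $z$ and $\check h_i$ and need not be stored.

(b) Store rounded functions $\tilde h_i$ with $h_i-\epsilon/2\le\tilde h_i\le h_i$ on $\mathcal X$, using $O(nL)$ bits for each. If no point of $X_z$ satisfies all the inequalities $\tilde h_i\le0$, return the projection of the part of $\mathcal X$ that satisfies them. Otherwise, let $x'\in X_z$ satisfy them, and query the centroid of

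$$S:=\{x\in X_z:\ \tilde h_i(x)\le\epsilon\text{ for all }i\}.$$

If $X_z$ is a point, one call suffices. Otherwise, measure volumes in the affine hull of $X_z$. By (F5), each new function removes at least a fraction $1/e$ of $S$. On the other hand, $S$ contains $x'+t(X_z-x')$ for $t=\epsilon/(2\epsilon+\Lambda D)$. The bound on the number of calls follows. □

**Theorem 2** *Under the assumptions of this section, there is a deterministic method that calls the oracle only at points of $X$ and either correctly declares (1) infeasible or returns $x\in X$ with $f(x)\le f_{\min}+\delta$ and $c(x)\le\delta$. It performs $O(\log(2+\bar f/\delta))$ cycles, each with a fixed level. It can be run in either of two ways:*

*(a) with $(p+\log2R)^{O(1)}+O(nL)$ bits and, in each cycle, at most*

$$(\log4p)^{O(p)}\,\log2R\,\big(1+(\Lambda D/\delta)^2\big)\ \text{ calls;}$$

*(b) with $(p+\log2R)^{O(1)}+O(n(d+1)L^2)$ bits and, in each cycle, at most*

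$$(\log4p)^{O(p)}\,\log2R\,\big(1+d\log(2+\Lambda D/\delta)\big)\ \text{ calls.}$$

*Proof* For a fixed level, Lemma 9 defines a deterministic cut oracle. Its set $T$ contains the integer part of every point of $\mathbb X\cap X$. A cycle applies Theorem 1 to this oracle. It ends with an acceptable point or proves $f_{\rm lev}\le f_{\min}$, within the stated bounds.

Set $f_{\rm up}:=\epsilon\lceil\bar f/\epsilon\rceil$ and $f_{\rm low}:=-f_{\rm up}$. If the cycle at level $f_{\rm up}$ finds no acceptable point, then (1) is infeasible. Otherwise, bisect over the multiples of $\epsilon$. Assign the current level to $f_{\rm up}$ when its cycle finds an acceptable point, and to $f_{\rm low}$ when it does not. Thus $f_{\rm low}\le f_{\min}$ throughout.

Once $f_{\rm up}-f_{\rm low}\le\epsilon$, repeat the cycle at level $f_{\rm up}$ and return its point $x$. It satisfies $c(x)\le2\epsilon\le\delta$ and $f(x)\le f_{\rm low}+3\epsilon\le f_{\min}+\delta$. Storing the levels takes $O(L)$ further bits. □

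## 5 Concluding remarks

We have shown that a deterministic oracle, called only at mixed-integer points, suffices to solve bounded convex MINLP problems with polynomial memory and with a number of calls that grows like $(\log p)^{O(p)}$ in the number of integer variables. In variant (a) of Theorem 2, the continuous variables add a single aggregate linearization to the memory, and their number does not enter the bound on a cycle.

The results bound oracle calls and stored information. They do not bound the time or workspace of the computations between calls, and we make no claim about practical performance.

We have not reached $2^{O(p)}$ calls. The base of our bound comes from two sources: the constant $\kappa$ in (F1), and the factor $1/\alpha=O(\log2p)$ that pays for exposing directions. Whether polynomial memory allows a singly exponential number of calls remains open.
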